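# Minimax Rates for Set Probabilities After Mean Shift Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of the population mean shift moves $x$ to $x+t\nabla\log p(x)$ and turns the data distribution into a denoised distribution $Q$. Xiang and Chen (2016) bounded the error in estimating a probability $Q(A)$ by $n^{-1/2}$ plus $t$ times the error of a gradient estimator. We determine how far this bound can be improved. Suppose that $p$ is bounded below on the $d$-dimensional cube and has Hölder smoothness $s\ge2$, that $A$ is a fixed interior set with smooth boundary, and that $t$ is below a constant. Then the minimax error is of order
$$
n^{-1/2}+t\,n^{-\frac{s-1}{2s+1}}+t^2n^{-\frac{4s-6}{4s+d+1}}+t^s n^{-\frac{(s-1)^2}{2s+d}},
$$
up to a power of $\log n$ in the last term only. For $s=2$ and fixed $t$, this single probability is as hard to estimate as the whole gradient, up to logarithms. For $s=2$, fixed $t$ and general Borel sets, the minimax error can decay arbitrarily slowly.

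## 1 Introduction

Mean shift denoising moves each observation a short distance toward higher density. Its effect can be measured by the probability that a denoised point falls in a given region. For example, if the data are a noisy ring, we may ask how much mass one step places in a band around the ring.

Xiang and Chen [18] formalized this question by treating the mean shift as an operator on distributions. They compared the fraction of shifted observations in a set $A$ with its population counterpart $Q(A)$. Their bound is driven by the uniform error in estimating $\nabla p$, so it deteriorates quickly with the dimension.

One might expect to do much better, because $Q(A)$ is a single number and integration averages out noise. The obstacle is that $Q(A)$ depends on $\nabla p$ along the surface that is shifted onto $\partial A$, and the location of this surface also depends on $\nabla p$. In this paper, we quantify the cost of not knowing the surface.

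**Our Contributions.** We consider densities bounded below with Hölder smoothness $s\ge 2$, a fixed smooth interior set, and all step sizes below a constant. We prove a four-term lower bound for every estimator of $Q(A)$ and construct an estimator that attains it. Three terms match up to constants. The fourth, which comes from the unknown surface, matches up to logarithms.

Under the two-derivative assumption of [18], the gradient rate cannot be improved by any power of $n$ at a fixed step. Under the same assumption, root-$n$ estimation is possible exactly when $t=O(n^{-3/10})$, in every dimension. We also show that some regularity of the set is then necessary for any rate that is uniform in $p$.

**Related Work.** The mean shift was introduced in [8]. Consistency of its trajectories and clusters is studied in [1, 2], and one denoising step with a known score in [3]. Optimal rates for the gradient and the score appear in [15, 17]. We know of no earlier lower bound for $Q(A)$.

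Our methods come from functional estimation.

- Quadratic and smooth integral functionals are treated in [4, 5]. Our multiscale truncation follows the idea of [9, 13], and our mixture lemma is a variant of those in [5, 14].
- Integrals over submanifolds are studied in [7, 12]. The one-dimensional rate in our second term is the dimension reduction found there.
- Lower bounds by moment matching are due to [11]; see also [6].
- For worst-case functionals of limited smoothness, errors equal to a power of the nuisance rate are known [10]. Our fourth term has this form. Here the functional is explicit, and the limited smoothness comes from the unknown density itself.

**Outline.** Section 2 reviews mean shift denoising and sets up the problem. Section 3 states the results, Section 4 compares them with the existing bound, and Section 5 lists what remains open. Proofs are in the appendix.

## 2 Review of Mean Shift Denoising

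Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $p$ on $\mathbb K=[0,1]^d$. The population mean shift with step $t$, and the distribution it produces, are
$$
\mathbb M_p(x)=x+t\,\frac{\nabla p(x)}{p(x)},\qquad Q(A)=P\big(\mathbb M_p^{-1}(A)\big).
$$
In [18], $t$ is a constant multiple of the squared bandwidth $h^2$. The empirical mean shift replaces $p$ by a kernel estimator $\hat p_n$. Let $\hat Q_n$ be the empirical distribution of the shifted sample. Theorems 3 and 4 of [18] together state that
$$
\hat Q_n(A)-Q(A)=O_P\big(n^{-1/2}+t\,\delta_{1,n}\big),\tag{1}
$$
where $\delta_{1,n}$ is the uniform error of $(\hat p_n,\nabla\hat p_n)$. The density is assumed there to be Morse and bounded below, with two bounded derivatives.

### 2.1 A Minimax Framework

For a class $\mathcal P$ of densities, define
$$
R_n(A,t)=\inf_{\hat\theta}\ \sup_{p\in\mathcal P}\ \mathbb E\,|\hat\theta-Q(A)|.
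$$
The infimum runs over all estimators based on the original sample, with $A$, $t$ and $\mathcal P$ known. A lower bound on $R_n$ therefore applies to $\hat Q_n(A)$ and to any corrected version of it.

## 3 Theoretical Results

Fix $s\ge2$ and $L>1$, and put $r=\lceil s\rceil-1$. Let $\|p\|_{C^s}$ be the largest of the sup norms of the partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. We use three assumptions.

- **(B1)** $\mathcal P$ consists of the densities on $\mathbb K$ with $p\ge1/L$ and $\|p\|_{C^s}\le L$.
- **(B2)** $A$ is a nonempty compact domain with $C^\infty$ boundary, contained in the interior of $\mathbb K$.
- **(B3)** $0<t\le t_0$, for a sufficiently small constant $t_0=t_0(s,d,L,A)$.

The case $s=2$ corresponds to the smoothness assumed in [18]. Assumption (B3) keeps the shift from folding near $\partial A$. It allows $t$ to be fixed or to vanish at any speed. Write
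$$
\rho_1=t\,n^{-\frac{s-1}{2s+1}},\qquad
\rho_2=t^2n^{-\frac{4s-6}{4s+d+1}},\qquad
\rho_3=t^s n^{-\frac{(s-1)^2}{2s+d}}.
$$
The positive constants $c$, $C$ and $n_0$ depend only on $(s,d,L,A)$.

### 3.1 A Lower Bound for Smooth Sets

**Theorem 1.** *Assume (B1–3). For $n\ge n_0$,*
$$
R_n(A,t)\ge c\Big(n^{-1/2}+\rho_1+\rho_2+(\log n)^{-(s-1)}\rho_3\Big).
$$
*The bound still holds if $\mathcal P$ is restricted to $C^\infty$ Morse densities.*

The term $\rho_1$ is the cost of integrating a first derivative over a known surface. The term $\rho_2$ comes from the product of a first and a second derivative on that surface.

The reason for $\rho_3$ is as follows. Undetectable changes in $p$ move the surface $\mathbb M_p^{-1}(\partial A)$ by about $\epsilon=t\,n^{-(s-1)/(2s+d)}$. A density in $\mathcal P$ may also carry ripples parallel to $\partial A$, with wavelength slightly below $\epsilon$ and slope about $\epsilon^{s-1}$. Even if the ripples are known, the sample does not reveal whether the surface lies on their rising or falling sides. The resulting uncertainty in $Q(A)$ is about $t\epsilon^{s-1}=\rho_3$.

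### 3.2 An Upper Bound for Smooth Sets

**Theorem 2.** *Assume (B1–3). For $n\ge n_0$,*
$$
R_n(A,t)\le C\Big(n^{-1/2}+\rho_1+\rho_2+(\log n)^{C}\rho_3\Big).
$$

The estimator locates the surface with a pilot density and expands $Q(A)$ in the derivatives of the pilot's error on that surface. It splits each product of derivatives into dyadic scales. A combination of scales is estimated only when its noise level is below its largest possible size.

### 3.3 A Lower Bound for General Sets

The bound (1) is stated in [18] for a fixed density and any given set. No rate that is uniform in $p$ holds for all sets.

**Theorem 3.** *Assume (B1) with $s=2$, and fix $t>0$. For every positive sequence $a_n\to0$ there is a Borel set $A\subset\mathbb K$, not depending on $n$, such that $R_n(A,t)\ge a_n$ for all large $n$.*

## 4 Applications

We assume (B1–3) in this section. No estimator of $\nabla p$ converges faster than $n^{-(s-1)/(2s+d)}$ uniformly over $\mathcal P$ [15]. Even if the bandwidth is tuned separately from the step, a bound of the form (1) can therefore give at best
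$$
n^{-1/2}+t\,n^{-\frac{s-1}{2s+d}}.\tag{2}
$$

### 4.1 Fixed Step Size

For fixed $t$, Theorems 1 and 2 give $R_n=n^{-a}$ up to logarithms, where
$$
a=\min\left\{\frac{s-1}{2s+1},\ \frac{4s-6}{4s+d+1},\ \frac{(s-1)^2}{2s+d}\right\}.
$$
Each entry can be the unique minimum: take $(s,d)=(3,2)$, $(6,30)$ and $(2,2)$, respectively.

If $s=2$ or $d=1$, then $a$ equals the exponent in (2). In every other case it is strictly larger. So the exponent in (2) is optimal under the smoothness assumed in [18], and for $d\ge2$ any extra smoothness makes it suboptimal.

### 4.2 Vanishing Step Size

For $s=2$ we have $\rho_2\le\rho_3$, and the rate becomes
$$
n^{-1/2}+t\,n^{-1/5}+t^2n^{-1/(d+4)},
$$
up to logarithms in the last term. The dimension enters at order $t^2$, whereas in (2) it enters at order $t$. In particular, $R_n=O(n^{-1/2})$ if and only if $t=O(n^{-3/10})$.

At the usual bandwidth $h\asymp n^{-1/(d+4)}$, with $t\asymp h^2$, the comparison for $s=2$ is as follows.

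| Dimension | Bound (2) | Minimax rate |
|---|---|---|
| $d\le2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3\le d\le10$ | $n^{-3/(d+4)}$ | $n^{-1/5-2/(d+4)}$ |
| $d\ge11$ | $n^{-3/(d+4)}$ | $n^{-5/(d+4)}$, up to logarithms |

## 5 Discussion

Under (B1–3), we have found the polynomial order of the best possible error for a denoised probability, jointly in the sample size and the step. The power of the logarithm multiplying $\rho_3$ remains open. Our estimator uses $s$ and $L$ and is not designed for fast computation. We have not treated adaptation, densities that approach zero, or steps large enough to fold the space.

## References

[1] E. Arias-Castro, D. Mason and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *JMLR* 17, 2016.

[2] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.

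[3] E. Beyler and F. Bach. Optimal denoising in score-based generative models: the role of data regularity. arXiv:2503.12966, 2025.

[4] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.

[5] L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.

[6] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[7] X. Chen and W. Y. Gao. Semiparametric learning of integral functionals on submanifolds. Preprint, 2025.

[8] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.

[9] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.

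[10] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] W. Qiao. Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27, 2021.

[13] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.

[15] C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[16] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] A. Wibisono, Y. Wu and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.

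[18] Y. Xiang and Y.-C. Chen. Statistical inference using mean shift denoising. arXiv:1610.03927, 2016.

## Appendix A. Coordinates Near the Boundary

In Appendices A–C we write $D=2s+d$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $t\le t_0\le1$.

Let $\Sigma=\partial A$, with outer normal $\nu$ and surface measure $\sigma$ (counting measure if $d=1$). Let $\phi$ be the signed distance to $\Sigma$, negative inside $A$. Choose $u_0>0$ so that the tube $\{|\phi|\le3u_0\}$ lies inside $\mathbb K$ and is smoothly parametrized by $x(u,z)=z+u\nu(z)$, $z\in\Sigma$. We also require that $A$ and $\mathbb K\setminus A$ each contain a ball disjoint from the tube. In these coordinates $dx=J(u,z)\,du\,d\sigma(z)$, where $J$ is smooth and positive and $J(0,z)=1$.

Scores of densities in $\mathcal P$ are uniformly bounded and uniformly Lipschitz. For $|u|\le u_0$, bounded $w$ and small $t_0$,
$$
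\phi(x(u,z)+tw)=u+t\,\Gamma_t(u,w),\qquad
\Gamma_t(u,w)=\int_0^1\nabla\phi\big(x(u,z)+vtw\big)\cdot w\,dv.
$$
We suppress the dependence on $z$. The function $\Gamma$ is smooth in $(t,u,w)$, including at $t=0$, and
$$
\Gamma_t(u,0)=0,\qquad \nabla_w\Gamma_t(u,w)=\nu+O(t|w|).\tag{3}
$$

Put
$$
E_p(u)=u+t\,\Gamma_t\big(u,\nabla\log p(x(u,z))\big).
$$
For small $t_0$, all difference quotients of $E_p$ lie in $[1/2,3/2]$. Hence $E_p$ has a unique zero $b_p(z)$, with $|b_p|\le2|E_p(0)|\le Ct\le u_0/2$. The point $x(u,z)$ is shifted into $A$ exactly when $u\le b_p(z)$, and points with $|\phi|>u_0$ do not cross $\Sigma$. Therefore
$$
Q(A)=P(A)+\int_\Sigma I_p(z)\,d\sigma(z),\qquad I_p(z)=\int_0^{b_p(z)}pJ\,du.\tag{4}
$$

## Appendix B. Proof of Theorem 1

We use the method of two fuzzy hypotheses [16]. Suppose that under two priors on $\mathcal P$ the means of $Q(A)$ differ by $\Delta$, and that its standard deviations are at most $\varsigma$. Let $\mathrm{TV}$ be the total variation distance between the two marginal laws of the sample. Comparing an estimator with the two means gives
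$$
2R_n\ge|\Delta|(1-\mathrm{TV})-2\varsigma.\tag{5}
$$
We bound $\mathrm{TV}$ by the Hellinger distance $H$, where $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$.

**Lemma 4.** *Let $\bar p$ be a positive density, and let $C_1,\dots,C_M$ be disjoint cells, each of $\bar p$-probability at most $v$. Let $F_m$ be vector-valued, supported in $C_m$, with integral zero. Let $\pi_0,\pi_1$ be finitely supported laws with mean zero and equal moments of degree less than $k$. Suppose that $|\xi\cdot F_m|\le a\bar p$ on their supports, with $a\le1/2$.*

*Draw $\xi_1,\dots,\xi_M$ independently from $\pi_e$, and then draw $n$ observations from $\bar p+\sum_m\xi_m\cdot F_m$. The marginal laws for $e=0,1$ satisfy*
$$
H^2\le4M e^{3\mu}\frac{(2\mu)^k}{k!},\qquad \mu=nva^2.
$$

*Proof.* The cell labels of the observations have the same law under both priors. Given the labels, the cells are independent, so the conditional $H^2$ is at most the sum of its values over cells.

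Consider a cell with $N$ observations. Put $g_\xi=\xi\cdot F_m/\bar p$, and let $\bar{\mathbb E}$ denote expectation under $\bar p$ conditioned on the cell. The two likelihood ratios are $L_e=\int\prod_{i\le N}(1+g_\xi(X_i))\,d\pi_e(\xi)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Jensen's inequality gives $L_0\ge e^{-Na^2}$. With $\pi=\pi_0-\pi_1$,
$$
\bar{\mathbb E}(L_0-L_1)^2
=\iint\big(1+\bar{\mathbb E}\,g_\xi g_{\xi'}\big)^N d\pi\,d\pi
\le4\sum_{i\ge k}\binom Ni a^{2i}
\le4\binom Nk a^{2k}e^{Na^2}.
$$
The terms with $i<k$ vanish because the moments match. So the cell contributes at most $4\binom Nk a^{2k}y^N$, where $y=e^{2a^2}$.

The count $N$ is binomial with mean at most $nv$, so $\mathbb E\binom Nk y^N\le (nvy)^ke^{nv(y-1)}/k!$. The claim follows from $y\le2$ and $y-1\le3a^2$. ∎

### B.1 The Perturbations

Fix $\chi_1,\chi_2\in C_c^\infty(-1,1)$ with $\chi_1(v)=v$ and $\chi_2(v)=v^2/2$ for $|v|\le1/2$. Choose both to have integral zero over $[-1,0]$ and over $[0,1]$.

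For $d\ge2$ and small $\delta$, choose $M\asymp\delta^{1-d}$ disjoint balls $\Sigma_m$ of radius $\delta$ in a chart of $\Sigma$. By rescaling fixed bumps, choose smooth $\psi_m,\tilde\psi_m$ with values in $[0,1]$ and compact support in $\Sigma_m$. We require that $\psi_m=1$ near the support of $\tilde\psi_m$ and that $\int\tilde\psi_m\,d\sigma\asymp\delta^{d-1}$. For a small constant $\eta>0$, let
$$
F_m=\eta\,\delta^s\,\psi_m(z)\,\frac{\big(\chi_1(u/\delta),\,\chi_2(u/\delta)\big)}{J(u,z)},\qquad \epsilon=\eta\,t\,\delta^{s-1}.
$$
The cell $C_m$ is $\{|u|\le\delta,\ z\in\Sigma_m\}$.

A function whose derivatives of each order $i\le r+1$ are $O(\eta\lambda^{s-i})$, for some $\lambda\le1$, has $C^s$ norm $O(\eta)$. So for small $\eta$, all densities $p=1+\sum_m\xi_m\cdot F_m$ with $\xi_m\in[-1,1]^2$ satisfy the inequalities in (B1) strictly. They also share the same value of $P(A)$.

Let $z\in\Sigma_m$ and $\xi_m=(\xi,\xi')$. We have $|b_p|\le C\epsilon\le\delta/2$ for small $\eta$. On $|u|\le C\epsilon$, the quantities $p-1$, $J-1$ and $t|\nabla p|$ are all $O(\epsilon)$. By (3), on this range
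$$
E_p(u)=u+\epsilon\psi_m\,(\xi+\xi'u/\delta)+O(\epsilon^2).
$$
Consequently
$$
b_p=-\frac{\xi\,\epsilon\,\psi_m}{1+\xi'\epsilon\,\psi_m/\delta}+O(\epsilon^2),\qquad I_p=b_p+O(\epsilon^2).\tag{6}
$$

### B.2 The Terms $n^{-1/2}$ and $\rho_1$

Here $d\ge1$. Starting from the uniform density, use fixed smooth bumps to move mass $\eta n^{-1/2}$ between the two balls that miss the tube. This changes $Q(A)$ by $\eta n^{-1/2}$. The $\chi^2$ divergence of one observation is $O(\eta^2/n)$. So (5) gives $R_n\ge cn^{-1/2}$.

Next use a single perturbation with $\psi\equiv1$ on $\Sigma$, coefficient $(1,0)$, and $\delta=n^{-1/(2s+1)}$. Formula (6) still applies, so $Q(A)$ changes by an amount of order $\epsilon\asymp\rho_1$. The $\chi^2$ divergence is $O(\eta^2\delta^{2s+1})=O(\eta^2/n)$. Hence $R_n\ge c\rho_1$.

For $d=1$ we have $\rho_2,\rho_3\le\rho_1$, so assume $d\ge2$ from now on. In both remaining constructions $\delta\le n^{-1/D}$, and $Q(A)$ is a constant plus $M$ independent terms of size $O(\epsilon\delta^{d-1})$. Thus
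$$
\varsigma\le Ct\,\delta^{(D-3)/2}\le Ct\,n^{-\frac12+\frac3{2D}}\le C\rho_1\le CR_n.
$$
By (5), it follows that $R_n\ge c|\Delta|$ whenever $\mathrm{TV}\le1/2$.

### B.3 The Term $\rho_2$

Take $\delta=n^{-2/(4s+d+1)}$. Let $\pi_0$ be uniform on $\pm(1,1)$ and $\pi_1$ uniform on $\pm(1,-1)$. Lemma 4 applies with $k=2$ and $\mu\le C\eta^2n\delta^D\le C$. It gives
$$
H^2\le C\eta^4n^2\delta^{4s+d+1}=C\eta^4,
$$
which is below $1/4$ for small $\eta$. By (4) and (6),
$$
\Delta=\sum_m\int_{\Sigma_m}\frac{2\epsilon^2\psi_m^2/\delta}{1-(\epsilon\psi_m/\delta)^2}\,d\sigma+O(\epsilon^2)\ge c\,\epsilon^2/\delta\asymp\rho_2.
$$

### B.4 The Term $\rho_3$

Take $\delta=n^{-1/D}$. Let $k$ be the smallest multiple of $4$ with $k\ge\log n$, and put $\omega=\epsilon/k$. For $0\le i\le k$, give the point $(i/k-1/2,\,0)$ the weight $2^{1-k}\binom ki$. Let $\pi_0$ consist of the even indices and $\pi_1$ of the odd ones.

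These are probability laws. Their moments of degree below $k$ agree, because a $k$-th finite difference annihilates such polynomials. Their common mean is zero by symmetry.

Fix an even $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and define the ripple
$$
g=\eta\,\omega^s\sum_m\tilde\psi_m(z)\,\frac{\sin(\pi u/\omega)\,\chi_0(u/\delta)}{J(u,z)}.
$$
It has integral zero, since $gJ$ is odd in $u$. Its $C^s$ norm is $O(\eta)$, since $\omega\le\delta$. Consider the two families
$$
p^0=1+\sum_m\xi_m\cdot F_m,\qquad p^1=p^0+g.
$$
Within each family, Lemma 4 applies with $\mu=O(1)$ and gives $H^2\le Cn\,C^k/k!\to0$. Let $\Delta^0$ and $\Delta^1$ be the differences of prior means in the two families. It suffices to show that one of them is large.

Fix $z$ in the support of $\tilde\psi_m$, and let $\xi_m$ be the $i$-th point. Write $b^0,b^1$ for the zeros belonging to $p^0,p^1$. By (6) and $k\epsilon\to0$,
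$$
b^0=-(i-k/2)\,\omega+o(\omega),\qquad\text{so}\qquad \cos(\pi b^0/\omega)=(-1)^i+o(1).
$$
Derivatives that fall on the factors of $g$ other than the sine contribute $O(\omega^s/\delta)=o(\omega^{s-1})$. Both densities are $1+o(1)$ and have gradient $o(1)$. Thus (3) and $E_{p^0}(b^0)=0$ give
$$
E_{p^1}(b^0)=t\,\omega^{s-1}\big((-1)^i\pi\eta\,\tilde\psi_m(z)+o(1)\big).
$$
The difference quotients of $E_{p^1}$ lie in $[1/2,3/2]$, so
$$
(-1)^i(b^0-b^1)\ge t\,\omega^{s-1}\big(2\eta\tilde\psi_m(z)-o(1)\big).
$$
Moreover,
$$
I_{p^0}-I_{p^1}=\int_{b^1}^{b^0}p^1J\,du-\int_0^{b^0}gJ\,du.
$$
The first integrand is $1+o(1)$, and the second integral is $O(\epsilon\omega^s)=o(t\omega^{s-1})$. Hence
$$
(-1)^i\,(I_{p^0}-I_{p^1})\ge t\,\omega^{s-1}\big(\eta\tilde\psi_m(z)-o(1)\big).
$$
Outside the supports of the $\tilde\psi_m$, the two integrals $I_{p^0}$ and $I_{p^1}$ agree. Multiply by $2^{1-k}\binom ki$, sum over $i$ and $m$, and integrate in $z$. This gives $\Delta^0-\Delta^1\ge ct\omega^{s-1}$. Therefore
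$$
R_n\ge c\max\{|\Delta^0|,|\Delta^1|\}\ge c\,t\omega^{s-1}\asymp(\log n)^{-(s-1)}\rho_3.
$$

### B.5 Morse Densities

For each $n$ and $t$ we used finitely many $C^\infty$ densities, all satisfying (B1) strictly. Let $x_c$ be the center of $\mathbb K$. By Sard's theorem, adding $e\cdot(x-x_c)$ makes all of them Morse for almost every small vector $e$. Both $Q(A)$ and the law of the sample are continuous in $e$, the latter in total variation. Letting $e\to0$ proves the last assertion. ∎

## Appendix C. Proof of Theorem 2

Write $\ell=\log n$, $\lambda_0=n^{-1/D}$ and $\lambda_i=2^{-i}\lambda_0$. Split the sample into parts $0,1,\dots,m$ of nearly equal size, where $m=m(s,d)$ is fixed in Lemma 5.

### C.1 The Pilot

Let $W$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r$. Put $W_\lambda=\lambda^{-d}W(\cdot/\lambda)$ and $U=\{|\phi|\le2u_0\}$.

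On $U$, the kernel estimator from part $0$ with bandwidth $\lambda_0$ has bias and standard deviation $O(\lambda_0^s)$. By Bernstein's inequality on a polynomially fine grid, its uniform error on $U$ is at most $C\ell\lambda_0^s$ with probability at least $1-C/n$. Fix a finite sup-norm $\lambda_0^s$-net of $\mathcal P$. Let $\hat p\in\mathcal P$ be the net point closest to this estimator on $U$.

We clip the final estimator to $[0,1]$, so the exceptional event costs $O(1/n)$. From now on we condition on part $0$ and assume that $f=p-\hat p$ satisfies $|f|\le C\ell\lambda_0^s$ on $U$.

Let $H_0=W_{\lambda_0}$ and $H_i=W_{\lambda_i}-W_{\lambda_{i-1}}$ for $i\ge1$. For $|\alpha|\le r$, on $\{|\phi|\le u_0\}$ we have
$$
\partial^\alpha f=\sum_{i\ge0}(\partial^\alpha H_i)*f,\qquad
|(\partial^\alpha H_i)*f|\le C\,\ell^{\mathbf 1\{i=0\}}\lambda_i^{s-|\alpha|}.\tag{7}
$$
For $i=0$ this follows from the bound on $|f|$. For $i\ge1$ it follows from $\|f\|_{C^s}\le2L$ and the vanishing moments. In particular $|\partial^\alpha f|\le C\ell\lambda_0^{s-|\alpha|}$.

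### C.2 Expansion on the Pilot Surface

Put $\hat b=b_{\hat p}$, $\hat x(z)=x(\hat b(z),z)$ and $\hat A=\mathbb M_{\hat p}^{-1}(A)$.

**Lemma 5.** *There is $m=m(s,d)$ with the following property. Up to an error $O(n^{-1/2}+\ell^{s-1}\rho_3)$, the difference $Q(A)-P(\hat A)$ is a sum of boundedly many terms*
$$
S=\int_\Sigma a(z)\prod_{l=1}^j\partial^{\alpha_l}f(\hat x(z))\,d\sigma(z),\qquad j\le m.\tag{8}
$$
*Here $a$ is determined by $\hat p$, and $|\alpha_l|\le k_l+1$ for integers $0\le k_l\le r-1$. Each term is of one of two types:*

1. *$j=1$, $k_1=0$ and $|a|\le Ct$;*
2. *$j\ge2$ and $|a|\le Ct^{1+\kappa}$, where $\kappa=\max\{1,\sum_lk_l\}\le j-1$.*

*Proof.* By Appendix A,
$$
Q(A)-P(\hat A)=\int_\Sigma\int_{\hat b}^{b_p}pJ\,du\,d\sigma.
$$
We fix $z$ and expand the inner integral.

**Reduction to finitely many derivatives.** Along the normal line, let $\mathbf p(u)=(p,\nabla p)(x(u,z))\in\mathbb R^{1+d}$. Define $\hat{\mathbf p}$ and $\mathbf f$ in the same way. For $q=(q_0,q')\in\mathbb R^{1+d}$, put $w(q)=q'/q_0$. Let $T$ be the Taylor polynomial of $\hat{\mathbf p}(\hat b+\cdot)$ of degree $r-1$ at $0$, and let
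$$
Y_k=t^k\,\mathbf f^{(k)}(\hat b),\qquad Y(v)=\sum_{k=0}^{r-1}Y_k\frac{v^k}{k!}.
$$
By (7), the vector $Y=(Y_0,\dots,Y_{r-1})$ satisfies $|Y|\le C\ell\lambda_0^{s-r}\to0$. Taylor's theorem gives
$$
\mathbf p(\hat b+tv)=T(tv)+Y(v)+O(|tv|^{s-1}).\tag{9}
$$
Define
$$
\Xi(v,y)=v+\Gamma_t\big(\hat b+tv,\,w(T(tv)+y)\big)-\Gamma_t\big(\hat b,\,w(T(0))\big).
$$
For $|v|\le1$ and small $|Y|$, the derivative of $v\mapsto\Xi(v,Y(v))$ is $1+O(t+|Y|)$, and its value at $0$ is $O(|Y|)$. So for small $t_0$ it has a unique zero $\gamma(Y)$ in $[-1,1]$. Put
$$
G(Y)=\int_0^{\gamma(Y)}\big(T(tv)+Y(v)\big)_0\,J(\hat b+tv,z)\,dv.
$$
Hold $z$, $\hat b$ and $T$ fixed. By the implicit function theorem, $\gamma$ and $G$ are smooth in $(t,Y)$ on $[0,t_0]$ times a fixed ball about $0$. Their derivatives of each order are bounded uniformly in $z$, $\hat b$ and $T$.

Since $E_{\hat p}(\hat b)=0$, we have $|b_p-\hat b|\le2|E_p(\hat b)|\le C\bar\epsilon$, where $\bar\epsilon=t\ell\lambda_0^{s-1}$. The same identity and (9) give
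$$
E_p(\hat b+tv)/t=\Xi(v,Y(v))+O(|tv|^{s-1}).
$$
Thus $(b_p-\hat b)/t=\gamma(Y)+O(\bar\epsilon^{s-1})$, and
$$
\int_{\hat b}^{b_p}pJ\,du=t\,G(Y)+O(t\bar\epsilon^{s-1}),\qquad t\bar\epsilon^{s-1}=\ell^{s-1}\rho_3.
$$
Replace $G$ by its Taylor polynomial in $Y$ of degree $m$, with $m$ large enough that $|Y|^{m+1}=O(n^{-1/2})$. Each coordinate of $Y_k$ is $t^k$ times a bounded combination of partial derivatives of $f$ of order at most $k+1$. We obtain terms of the form (8), with $|a|\le Ct^{1+\sum_lk_l}$.

**Which monomials occur.** Give the coordinates of $Y_k$ the weight $1-k$. Call a formal power series in $Y$ admissible if all its monomials have weight at least one. Admissible series are closed under linear combinations and products. If $v$ is admissible, so is each coordinate of $Y_kv^k$.

The Taylor series of $\Theta(v,y)=v-\Xi(v,y)/\partial_v\Xi(0,0)$ has no constant term, and its coefficient of $v$ is zero. So the iteration $v\leftarrow\Theta(v,Y(v))$, started at $0$, determines one more degree of the Taylor series of $\gamma$ at each step. All iterates are admissible, and hence so is that series.

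The series of $G$ is a combination of terms $\gamma^i$ and $(Y_k)_0\gamma^{k+i}$ with $i\ge1$, so it is admissible too. A monomial of degree $j$ has weight $j-\sum_lk_l$. Hence $\sum_lk_l\le j-1$.

**The extra factor of $t$.** It remains to treat $j\ge2$ with all $k_l=0$. When $t=0$ and $Y_k=0$ for $k\ge1$, put $q=T(0)+Y_0$. Since $\Gamma_0(u,w)=\nu\cdot w$,
$$
G=J(\hat b,z)\,\big(q_0\,\nu\cdot w(T(0))-\nu\cdot q'\big),
$$
which is affine in $Y_0$. By smoothness in $t$, the nonlinear Taylor coefficients of $G$ in $Y_0$ alone are $O(t)$. These terms therefore have $|a|\le Ct^2$. ∎

We estimate $P(\hat A)$ by its frequency in part $1$, with error $O(n^{-1/2})$. It remains to estimate each term (8).

### C.3 A Variance Bound

Let $K_1,\dots,K_q$ be kernels, with $K_l$ supported in a ball of radius $2\tau_l$ about $0$ and $|K_l|\le C\tau_l^{-d-1-k_l}$. Let $\zeta_l=K_l*(P_n^{(l)}-P)$, where the $P_n^{(l)}$ are empirical measures of distinct parts of the sample. For bounded $a$, we claim that
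$$
\mathbb E\Big(\int_\Sigma a\prod_{l}\zeta_l(\hat x)\,d\sigma\Big)^2
\le C\|a\|_\infty^2\,\big(\min_l\tau_l\big)^{d-1}\prod_l\frac1{n\,\tau_l^{d+2+2k_l}}.\tag{10}
$$

Let $\Psi(x_1,\dots,x_q)=\int a\prod_lK_l(\hat x-x_l)\,d\sigma$. The integral in (10) is a $q$-sample average of $\Psi$, centered in every argument. Its second moment is therefore at most $Cn^{-q}\,\mathbb E\Psi^2$.

Write $\mathbb E\Psi^2$ as a double integral over $(z,z')$. The $l$-th factor is $O(\tau_l^{-d-2-2k_l})$, and it vanishes unless $|\hat x(z)-\hat x(z')|\le4\tau_l$. Projection onto $\Sigma$ is Lipschitz on the tube, so only pairs with $|z-z'|\le C\min_l\tau_l$ contribute. These pairs have measure $O((\min_l\tau_l)^{d-1})$, which proves (10).

### C.4 Linear and Negligible Terms

For $j\ge1$, put $\delta_j=n^{-j/(jD-d+1)}$. Then $\rho_1=t\delta_1^{s-1}$ and $\rho_2=t^2\delta_2^{2s-3}$.

In a term of type 1, replace $\partial^\alpha f$ by $(\partial^\alpha W_{\delta_1})*(P_n^{(1)}-\hat p)$. The bias is $O(t\delta_1^{s-1})$. By (10), the variance is $O(t^2/(n\delta_1^3))$. So the expected error is $O(\rho_1)$.

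A term of type 2 with $\kappa\ge s-1$ is estimated by zero. Since $j\ge\kappa+1$,
$$
j(s-1)-\kappa\ge s-1+\kappa(s-2)\ge(s-1)^2.
$$
Thus $|S|\le C\ell^jt^{1+\kappa}\lambda_0^{j(s-1)-\kappa}\le C\ell^j\rho_3$.

### C.5 The Remaining Terms

Now let $1\le\kappa<s-1$. Expand each factor of (8) by (7). This writes $S$ as an absolutely convergent sum of blocks indexed by $\mathbf i=(i_1,\dots,i_j)\in\{0,1,\dots\}^j$. Define
$$
B(\mathbf i)=\prod_l\lambda_{i_l}^{s-1-k_l},\qquad
V(\mathbf i)=\big(\min_l\lambda_{i_l}\big)^{d-1}\prod_l\frac1{n\lambda_{i_l}^{D}}.
$$
These formulas also make sense for real $\mathbf i\ge0$. In each coordinate, $B$ decreases, while $V$ and $B\sqrt V$ increase to infinity. Also $V(\mathbf 0)\le1$.

**The estimator.** If $V(\mathbf i)>1$, estimate the block by zero. Otherwise, replace its $l$-th factor by $(\partial^{\alpha_l}H_{i_l})*(P_n^{(l)}-\hat p)$. Only finitely many blocks are of the second kind.

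For these blocks, expand the error over the nonempty subsets of factors that contribute noise, and apply (7) and (10). The variance factor for a subset is $V$ evaluated with the other indices set to zero, which is at most $V(\mathbf i)$. So in both cases the expected error of the block is at most
$$
C\,t^{1+\kappa}\,\ell^{\#\{l:\,i_l=0\}}\,B(\mathbf i)\min\{1,\sqrt{V(\mathbf i)}\}.\tag{11}
$$
Since $s-1-k_l\ge s-r>0$, the blocks with $\max_li_l>C\ell$ contribute $O(1/n)$ in total. There are $O(\ell^j)$ other blocks.

**The largest block.** By the monotonicity above, $B\min\{1,\sqrt V\}$ is at most the supremum of $B$ over real $\mathbf i\ge0$ with $V=1$. Let $x$ be the largest coordinate of $\mathbf i$ and $y$ the sum of the others. Then $V=1$ confines $(x,y)$ to the segment
$$
(2s+1)x+Dy=(d-1)\log_2(1/\lambda_0),\qquad 0\le y\le(j-1)x.
$$
On this segment,
$$
B\le\lambda_0^{j(s-1)-\kappa}\,2^{-(s-1-\kappa)x-(s-1)y}.
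$$
The right side is largest at an endpoint. Multiplied by $t^{1+\kappa}$, its values at $y=0$ and at $y=(j-1)x$ are
$$
Z_1=t^{1+\kappa}\lambda_0^{(j-1)(s-1)}\delta_1^{s-1-\kappa},\qquad
Z_2=t^{1+\kappa}\delta_j^{\,j(s-1)-\kappa}.
$$
So the total expected error is at most $C\ell^{2j}(Z_1+Z_2)+O(1/n)$.

Since $j-1\ge\kappa$, we have $Z_1\le\rho_3^{\kappa/(s-1)}\rho_1^{1-\kappa/(s-1)}$. Young's inequality gives
$$
\ell^{2j}Z_1\le\rho_1+\ell^C\rho_3.\tag{12}
$$

**Degree $j\ge3$.** We have $jD-d+1<(j-1)(4s+d+1)$. We also have
$$
\frac j{j-1}\big(j(s-1)-\kappa\big)>4s-6.
$$
For $j\ge4$, the left side exceeds $j(s-1)$ because $\kappa<s-1$. For $j=3$, the difference of the two sides is $\frac12(s-1-\kappa)+(2-\kappa)>0$. These two inequalities give $Z_2\le n^{-c}\rho_2$, which absorbs the logarithms.

**Degree $j=2$.** Here $\kappa=1$ and $Z_2=\rho_2$, so we must sum the blocks without losing a logarithm. Let $\lambda\le\lambda'$ be the two scales of a block, and put
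$$
\vartheta=\frac{2s-3}{4s+d+1}\in\Big(0,\frac12\Big),\qquad \beta=s-2-(2s+1)\vartheta.
$$
Then $V=\big(n^2\lambda^{2s+1}(\lambda')^{D}\big)^{-1}$, and
$$
t^2B\le t^2\lambda^{s-2}(\lambda')^{s-1}=\rho_2\,(\lambda/\lambda')^{\beta}\,V^{-\vartheta}.
$$
If $\beta\le0$, this identity shows that $Z_2\le Z_1$, and (12) finishes the bound.

Suppose $\beta>0$. A block with a zero index can be moved to $V=1$ along $y=0$. Such blocks therefore contribute at most $C\ell^4Z_1+O(1/n)$, which is covered by (12). The other blocks carry no logarithm in (11), and their total is at most
$$
C\rho_2\sum(\lambda/\lambda')^{\beta}\min\{V^{-\vartheta},V^{1/2-\vartheta}\}.
$$
For each fixed ratio $\lambda/\lambda'$, the values of $V$ form a geometric progression with ratio $2^{4s+d+1}$, so the minima have a bounded sum. The sum over the dyadic ratios converges because $\beta>0$. The total is $O(\rho_2)$.

Adding the errors of the boundedly many terms in Lemma 5 proves the theorem. ∎

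## Appendix D. Proof of Theorem 3

Let $U_m=(2^{-m},2^{1-m})$ for $m\ge1$. Choose a nonzero $\chi_m\in C_c^\infty(U_m)$ with values in $[0,1]$, and put $\eta=\frac12\min\{1,1/t\}$. For numbers $\omega_m>0$ to be chosen, define
$$
A=\bigcup_m\{x\in\mathbb K:\ x_1\in U_m,\ \cos(x_1/\omega_m)\ge0\},
$$
$$
p_m(x)=1+\eta\,\omega_m^3\,\frac{d}{dx_1}\big[\chi_m(x_1)\sin(x_1/\omega_m)\big].
$$

Fix $m$ and let $\omega_m\to0$. Then $p_m\in\mathcal P$ eventually, and $p_m\to1$ uniformly. The map $\mathbb M_{p_m}$ sends the slab $\{x_1\in U_m\}$ into itself and fixes all other points. It changes the phase $\varphi=x_1/\omega_m$ to
$$
\varphi-\eta t\,\chi_m(x_1)\sin\varphi+O(\omega_m).
$$
For $0\le e\le1/2$, let $\varphi_*(e)$ solve $\varphi-e\sin\varphi=\pi/2$. The difference between $Q(A)$ under $p_m$ and under the uniform density does not depend on $\omega_{m'}$ for $m'\neq m$. Averaging over periods shows that it converges to
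$$
\gamma_m=\frac1\pi\int_{U_m}\Big(\varphi_*\big(\eta t\chi_m(x_1)\big)-\frac\pi2\Big)\,dx_1>0.
$$

Choose an increasing sequence $n_m$ such that $a_n\le\gamma_{m+1}/8$ for all $n>n_m$. Then choose $\omega_m$ so small that $p_m\in\mathcal P$, the difference above is at least $\gamma_m/2$, and samples of size $n_m$ from the two densities are within total variation $1/2$. For $m\ge2$ and $n_{m-1}<n\le n_m$, inequality (5) with $\varsigma=0$ gives
$$
R_n(A,t)\ge\gamma_m/8\ge a_n.\qquad∎
$$
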